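# An impossibility theorem for globalization strategies with fading memory in equality constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Penalty parameters, filters, and funnels all retain some information forever. This paper asks whether that can be avoided in smooth optimization with equality constraints. We consider any rule for accepting steps that uses derivatives of a fixed order at finitely many points. We assume that it is defined by open conditions, that it always admits a short step at a non-stationary point, and that its memory can return to a compact set. We prove that such a rule admits a cycle of infeasible points on a problem with a polynomial objective, linear constraints, and a single, nondegenerate KKT point. None of the three hypotheses can be removed, and the statement is false for inequality constraints. It follows that every merit function that depends continuously on the local derivatives alone has a spurious local minimizer on some regular problem. A second theorem gives cycles in exact arithmetic for line-search sequential quadratic programming. It assumes a model Hessian that is constant or is a continuous convexification of the current Hessian of the Lagrangian, and a test with fading memory that stably accepts short steps and is able to reject. For first-order methods the cycle is attracting. Finally, for the merit function framework of Birgin et al., we determine how the penalty parameter may vary, except in one borderline case, and show that a single integer of permanent memory preserves the complexity bound.

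**Key words:** Merit functions, penalty parameters, Sequential Quadratic Programming, Inexact Restoration, global convergence, cycling.

## 1 Introduction

An iterative method has to decide whether a trial point is better than the current one. Without constraints the objective function makes this decision, and no record of the past is needed. For example, the gradient method with backtracking can be restarted at every iteration. With equality constraints the iterates are normally infeasible, and changes in the objective must be weighed against changes in the infeasibility.

Birgin, Bueno, Martini, Moreno, Senne, and Siqueira [3] set out to isolate what makes this comparison lead to global convergence. Their model algorithm, which contains Inexact Restoration (IR) methods and a globalized Sequential Quadratic Programming (SQP) method, has three conditions. Two are descent inequalities between consecutive iterates. The third says that the penalty parameter moves in one direction only, within a bounded range. They prove that these conditions are sufficient. We study the necessity of the third one, which is the only one that ties an iteration to the remote past.

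That tie goes back at least to Han [10], and it has a well-known drawback: a large penalty acquired in a difficult region slows the method down everywhere else. Powell [19] therefore proposed weights that forget old multipliers at a geometric rate, and Chamberlain [4] showed that Powell's method can cycle. Later strategies relax the penalty under the control of a summable sequence [8, 15], or only finitely many times [7].

Another line of work removes the penalty parameter. It includes filters [6], trust cylinders [2], and methods with neither a penalty function nor a filter [9, 12, 13]. Each of these replaces the parameter by another permanent record, either a list of forbidden pairs or a decreasing bound on the infeasibility. Exact penalty functions built from derivatives, such as Fletcher's [5], still contain a parameter that must be large enough. One may ask whether some test not yet invented, perhaps using higher derivatives or many trial points, could dispense with all such records.

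Our main result is that it cannot. Suppose that a rule for accepting steps, based on finitely many derivative evaluations per step, has three properties:

1. It is *stable*: an accepted step remains accepted after a sufficiently small perturbation.
2. It admits a *short step* at every non-stationary point of a family of regular test problems.
3. Its memory *fades*: on each test problem, the memory can return to a compact set.

Then the rule admits a cycle on a regular polynomial problem (Theorem 3.1). Nothing is assumed about the form of the test. Feasible methods, methods that reduce a KKT residual, and merit function methods each avoid cycles by giving up one of the three properties.

In Theorem 3.1 the cycle is selected among the steps that the rule permits. Theorem 4.1 removes this freedom for line-search SQP. It assumes a model Hessian computed from the current point in a prescribed way, and a test with fading memory that stably accepts short steps and is able to reject. Every such method cycles in exact arithmetic on a smooth problem with uniformly independent constraint gradients. If only first derivatives are used, the failure occurs on open sets of starting points and of problems.

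The closest earlier result we know is Chamberlain's, which concerns a particular method. McMullen's theorem [16] on purely iterative root-finding algorithms is similar in spirit, but it is about rational maps of one complex variable. Memory lower bounds in convex optimization [14] address a different matter, the number of bits needed to reach optimal query complexity in high dimension. Our proofs use two classical tools: the finite covering argument of Bergstrom [1] and Walker [21] for acyclic preferences, and the disc theorem [11, 17].

The paper is organized as follows. In Section 2, we prove a recurrence lemma on which both negative results rest. In Section 3, we establish the impossibility theorem and discuss its hypotheses. In Section 4, we treat line-search SQP. In Section 5, we return to the framework of [3] and show how little memory is enough. Section 6 contains final remarks.

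**Notation.** $\|\cdot\|$ is the Euclidean norm, $J_h$ is the Jacobian of $h$, and $L(x,\lambda)=f(x)+h(x)^T\lambda$. A KKT point is *nondegenerate* if it satisfies the linear independence constraint qualification and the second-order sufficient condition.

## 2 Test problems and a recurrence lemma

We consider the problem

$$\text{Minimize } f(x) \text{ subject to } h(x)=0 \text{ and } x\in\Omega, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ are smooth and $1\le m<n$. Fix an integer $p\ge1$. A *jet* consists of a base point $x$ and of values for the partial derivatives of $f$ and $h$ of orders $0,\dots,p$ at $x$. The jets whose Jacobian has rank $m$ form an open subset $\mathcal J$ of a Euclidean space. The jet of a problem $P$ at $x$ is denoted by $j_P(x)$.

Write $x=(u,v)\in\mathbb R^m\times\mathbb R^{n-m}$ and let $h_0(x)=u$. In this section and the next, $\Omega$ is a compact convex set whose interior contains two distinct points $b^+$ and $b^-$ at which $h_0$ vanishes. We set

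$$\delta=\|b^+-b^-\|/8 .$$

Let $\mathcal J_0$ be the set of jets whose base point is in $\Omega$ and whose constraint data are those of $h_0$. A point is *free* if it is interior to $\Omega$ and $u\ne0$. Free points are dense in $\Omega$.

A *test problem* is a problem (1) with

$$h=h_0,\qquad f(x)=\tfrac12\|x-b\|^2+\psi(x), \tag{2}$$

where $b\in\{b^+,b^-\}$ and $\psi$ is a $C^\infty$ function whose support is a compact set of free points. The two test problems with $\psi=0$ are called $P^+$ and $P^-$.

Since $\psi$ vanishes near the feasible set, $b$ is the only KKT point of a test problem, and it is nondegenerate. The function $\|h_0\|^2$ has no infeasible stationary point in $\Omega$. We will use the following flexibility. Given $b$ and a jet in $\mathcal J_0$ with a free base point, some test problem with solution $b$ has that jet, and $\psi$ can be supported in an arbitrarily small ball around the base point. It suffices to multiply a Taylor polynomial by a cutoff function.

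Let $S$ be a metric space, whose elements represent the memory of a method. Let $W$ be an open subset of $S\times\mathcal J_0$. Its elements $w=(s,j)$ are called *states*, and the base point $x(w)$ of $j$ is the *iterate*. A state *lies on* $P$ if $j=j_P(x(w))$, which is a closed condition.

Let $\Rightarrow$ be a transitive relation on $W$. We say that $w$ *leads to* $w'$ if $w\Rightarrow w'$ or $w=w'$, and that $w$ is *recurrent* if $w\Rightarrow w$. The first lemma is the argument of [1, 21].

**Lemma 2.1** *Let $K\subset W$ be compact. Suppose that, for every $w\in K$, there are a neighborhood $U$ of $w$ and a state $w^+$ such that $w'\Rightarrow w^+$ for all $w'\in U$, and $w^+$ leads to a state of $K$. Then every state that leads to a state of $K$ leads to a recurrent state.*

*Proof:* Cover $K$ by finitely many of these neighborhoods $U_1,\dots,U_r$, with associated states $w_1^+,\dots,w_r^+$. If $z$ leads to a state of $K$, then $z\Rightarrow w_i^+$ for some $i$. For the same reason, for every $i$ there is an $l$ with $w_i^+\Rightarrow w_l^+$. If we follow these relations starting from $z$, some index must appear twice. □

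The next lemma is the core of the paper. It rests on the fact that the data at an infeasible point put no restriction on the objective along the feasible set. Hence the problem being solved can be exchanged at any infeasible iterate.

**Lemma 2.2** *Suppose that the following hold for every test problem $P$, with solution $b$.*

*(a) If $w$ lies on $P$ and $\|x(w)-b\|\ge\delta$, there are a neighborhood $U$ of $w$ and a state $w^+$ on $P$ such that $x(w^+)$ is free, $\|x(w^+)-x(w)\|\le\delta$, and $w'\Rightarrow w^+$ for all $w'\in U$.*

*(b) There is a compact set $W_P\subset W$ such that every $w$ on $P$ with $\|x(w)-b\|\ge2\delta$ leads to a state $w'\in W_P$ on $P$ with $\|x(w')-x(w)\|\le\delta$.*

*Then every state $z$ with a free iterate leads to a recurrent state.*

*Proof:* Call a state *reachable* if $z$ leads to it. Assume, for a contradiction, that no reachable state is recurrent.

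*Claim.* Let $w_0$ be reachable and lie on a test problem $P$, with $\|x(w_0)-b\|\ge3\delta$. Then $w_0$ leads to a state $w$ on $P$ with $2\delta\le\|x(w)-b\|<3\delta$.

Suppose that the claim fails. Let $E$ be the set of states $w$ on $P$ such that $w_0$ leads to $w$ and $\|x(w)-b\|\ge2\delta$. Then all iterates of $E$ are at distance at least $3\delta$ from $b$. By (b), every state of $E$ therefore leads to a state of $E\cap W_P$.

Let $K$ be the closure of $E\cap W_P$, which is compact. Each $w\in K$ lies on $P$ and satisfies $\|x(w)-b\|\ge3\delta$. Take $U$ and $w^+$ from (a). Since $U$ meets $E$, the state $w_0$ leads to $w^+$. Moreover, $\|x(w^+)-b\|\ge2\delta$. Thus $w^+\in E$, and so $w^+$ leads to a state of $K$. By Lemma 2.1, $w_0$ leads to a recurrent state. This contradiction proves the claim.

Now let $E^*$ be the set of reachable states $w$ such that, for one of the two signs,

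$$w\in W_{P^\pm},\qquad w \text{ lies on } P^\pm,\qquad \|x(w)-b^\pm\|\ge\delta .$$

We show that every reachable state $w_0$ with a free iterate leads to a state of $E^*$. Choose the sign so that $b=b^\pm$ satisfies $\|x(w_0)-b\|\ge4\delta$. Choose a test problem $P$ with solution $b$ on which $w_0$ lies, with $\psi$ supported within $\delta/2$ of $x(w_0)$. By the claim, $w_0$ leads to a state $w$ on $P$ with $2\delta\le\|x(w)-b\|<3\delta$. The point $x(w)$ is outside the support of $\psi$, so $w$ also lies on $P^\pm$. Applying (b) to $P^\pm$ gives a state of $E^*$.

Finally, let $K^*$ be the closure of $E^*$. It is compact, because it is contained in $W_{P^+}\cup W_{P^-}$. For each $w\in K^*$, condition (a) applies with $P^+$ or $P^-$ and gives $U$ and $w^+$. The state $w^+$ is reachable, since $U$ meets $E^*$, and its iterate is free. Hence it leads to a state of $K^*$. The same is true of $z$. By Lemma 2.1, $z$ leads to a recurrent state, which is a contradiction. □

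## 3 Acceptance rules with fading memory

### 3.1 The impossibility theorem

A *step* is a tuple $(w,j_1,\dots,j_\ell,w^+)$ with $w,w^+\in W$, $j_1,\dots,j_\ell\in\mathcal J_0$, and $\ell\ge0$ arbitrary. The auxiliary jets represent restored points, rejected trial points, second-order corrections, and so on. A *rule* is any set of steps. A *run* is a sequence of steps of the rule, each starting at the state where the previous one ends. It is a run *on a problem* if all its jets are jets of that problem.

A rule designed for general constraints gives a rule in this sense when it is restricted to $h=h_0$. Our hypotheses concern only that restriction.

**Assumption A1 (stability)** *For every $\ell$, the steps of the rule with $\ell$ auxiliary jets form an open subset of $W\times\mathcal J_0^\ell\times W$.*

**Assumption A2 (short steps)** *If $w$ lies on a test problem $P$ and $x(w)$ is not its solution, the rule contains a step from $w$ to a state $w^+$ on $P$ with $\|x(w^+)-x(w)\|<\delta$.*

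**Assumption A3 (fading memory)** *For every test problem $P$, with solution $b$, there is a compact set $W_P\subset W$ with the following property. From every $w$ on $P$ with $\|x(w)-b\|\ge2\delta$, some finite and possibly empty run ends at a state $w'\in W_P$ on $P$ with $\|x(w')-x(w)\|\le\delta$.*

**Remark.** Assumption A1 holds for rules given by strict inequalities between continuous functions. The tolerance may vary from step to step and may be as small as desired. Some tolerance is natural, since nonlinear equations cannot in general be satisfied exactly by a finite computation. Assumption A2 is what makes backtracking terminate.

Assumption A3 is trivial if $S$ is compact and $W=S\times\mathcal J_0$. In particular, it holds for rules with no memory or with finitely many memory values. If A2 holds with arbitrarily short steps, any number of steps can be taken within distance $\delta$. In that case A3 also holds when the memory consists of the last $M$ jets. It holds as well when $W=[0,\infty)\times\mathcal J_0$ and $s^+\le\gamma s+c(j,j^+)$, with $0\le\gamma<1$ and $c$ continuous.

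**Theorem 3.1** *Suppose that Assumptions A1, A2, and A3 hold, and let $z$ be a state with a free iterate. Then there is a polynomial $f$ such that problem (1) with $h=h_0$ has the following properties.*

*(i) Its only KKT point is $b^+$, which is nondegenerate.*

*(ii) The rule has an infinite run on it that starts at $z$, is eventually periodic, and has only infeasible iterates.*

*Proof:* Write $w\Rightarrow w'$ if a nonempty finite run goes from $w$ to $w'$. Condition (b) of Lemma 2.2 is A3. To check (a), take the step given by A2. By A1, it remains in the rule when its initial state ranges over a neighborhood $U$ of $w$ and its final state ranges over a neighborhood $V$ of $w^+$. Since free points are dense, $V$ contains a state on $P$ whose iterate is free and within $\delta$ of $x(w)$. This gives (a).

By Lemma 2.2, there is a state $w$ with $z\Rightarrow w\Rightarrow w$. The corresponding runs, an initial one and a closed one, involve finitely many states and auxiliary jets. Regard their occurrences as independent variables, identifying only the end of each step with the beginning of the next, also around the closed run.

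Now displace all base points except that of $z$. Keep the memories and the data of $f$, and replace the constraint data by those of $h_0$ at the new points. By A1, all steps remain in the rule if the displacements are small. We may thus assume that the base points $a_1,\dots,a_r$ are free and pairwise distinct.

Let $F_i$ be the Taylor polynomial given by the data of $f$ at $a_i$. By Hermite interpolation, there is a polynomial $g$ that agrees to order $p$ at each $a_i$ with

$$\bigl(F_i(x)-\tfrac12\|x-b^+\|^2\bigr)/\|u\|^2 .$$

Set $f(x)=\frac12\|x-b^+\|^2+\|u\|^2g(x)$. Both runs are runs on this problem, which proves (ii). The term $\|u\|^2g$ and its gradient vanish on the feasible set, which proves (i). □

Assumptions A2 and A3 are inherited by larger rules. Theorem 3.1 therefore also says something about methods that are deterministic or discontinuous.

**Corollary 3.1** *Suppose that the set of steps of a method satisfies A2 and A3, and that $W\neq\emptyset$. Then every stable rule that contains these steps admits a cycle as in Theorem 3.1. In particular, no continuous function on $W$ decreases strictly along every step of the method.*

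*Proof:* Since $W$ is open, it contains a state with a free iterate, and Theorem 3.1 applies. The steps along which a given continuous function decreases strictly form a stable rule without cycles. □

**Corollary 3.2** *For every continuous $\Psi:\mathcal J\to\mathbb R$, there are a test problem $P$ and a point $x\in\Omega$ that is not KKT such that*

$$\Psi(j_P(x))\le\Psi(j_P(y))\quad\text{for all } y\in\Omega \text{ with } \|y-x\|<\delta .$$

*Proof:* Use no memory, and accept a step when $\Psi$ decreases strictly. This rule satisfies A1 and A3 and has no cycle. Hence it violates A2. □

For instance, no continuous formula in the derivatives at $x$ can supply the parameter of the $\ell_1$ or of Fletcher's penalty function so that spurious local minimizers are excluded on all regular problems.

### 3.2 The role of each hypothesis

Each of the following rules has no cycle and satisfies two of the three assumptions.

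*Without stability.* Accept if $\|h(x^+)\|<\|h(x)\|$, or if $h(x)=h(x^+)=0$ and $f(x^+)<f(x)$. The pair $(\|h\|,f)$ decreases lexicographically. On a test problem, every short move towards $b$ is accepted. This is the idealized form of a feasible method [20].

*Without short steps.* Accept if a continuous KKT residual decreases strictly. The rule is stable and has no memory. A step is always available, since the solution itself is acceptable. By Corollary 3.2, a short one is not.

*Without fading memory.* Let the memory be a positive integer $\rho$. Accept if $\rho^+\ge\rho$ and $f+\rho^+\|h\|$ decreases strictly. On a test problem, a short move towards $b$ is accepted when $\rho^+$ is large enough. Along a cycle $\rho$ would be constant, and so there is no cycle.

The presence of an equality constraint is also essential. For constraints $g_i(x)\le0$ on $\mathbb R^n$, let $G=\max_i g_i$ and accept if

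$$\bigl[\,G(x)>0 \text{ and } G(x^+)<G(x)\,\bigr]\quad\text{or}\quad\bigl[\,G(x^+)<0 \text{ and } f(x^+)<f(x)\,\bigr].$$

This is the mechanism of phase I–phase II methods [18]. It is stable and has no memory. It has no cycle, because $(\max\{G,0\},f)$ decreases lexicographically. It admits arbitrarily short steps at every non-KKT point, provided that the Mangasarian–Fromovitz condition holds at feasible points and $G$ has a descent direction at infeasible ones. In the sense of A1–A3, then, inequalities can be handled without memory, and a single equality cannot.

## 4 Line-search SQP in exact arithmetic

In Theorem 3.1, the tolerance of the rule is used to leave the feasible set and to close the cycle. We now show that the curvature of the constraints can do both, so that the method itself makes no error. In this section, problem (1) is posed on $\mathbb R^n$.

### 4.1 The algorithm

For a jet $j\in\mathcal J$, the SQP direction $d(j)$ and its multiplier $\lambda(j)$ solve

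$$\nabla f+B(j)d+J_h^T\lambda=0,\qquad h+J_hd=0, \tag{3}$$

where $\nabla f$, $h$, and $J_h$ are read from $j$.

**Assumption A4** *The matrix $B(j)$ is symmetric, with eigenvalues in a fixed interval $[1/\kappa,\kappa]$. If $p=1$, it is constant. If $p\ge2$, it is a continuous function of $\nabla^2_{xx}L(x,\lambda_{LS})$, where $\lambda_{LS}=-(J_hJ_h^T)^{-1}J_h\nabla f$.*

Under A4, $d(j)$ is continuous, and it vanishes exactly at KKT points. Let $T=\{1,\frac12,\frac14,\dots\}$. A *test* is an arbitrary function that accepts or rejects each tuple $(s,t,j,j')$ formed by a memory, a step size, and two jets.

**Algorithm 4.1.** Let $x^0\in\mathbb R^n$ and a memory $s_0$ be given. Set $k\leftarrow0$.

**Step 1.** Evaluate the jet $j^k$ at $x^k$ and compute $d^k=d(j^k)$. If $d^k=0$, stop.

**Step 2.** Find the largest $t_k\in T$ such that the test accepts $(s_k,t_k,j^k,j')$, where $j'$ is the jet at $x^k+t_kd^k$.

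**Step 3.** Set $x^{k+1}=x^k+t_kd^k$, compute $s_{k+1}$, set $k\leftarrow k+1$, and go to Step 1.

**Assumption A5** *Each memory has a size $|s|\ge0$. There are $\gamma\in[0,1)$ and a continuous function $c\ge0$ on $\mathcal J\times\mathcal J$ such that*

$$|s_{k+1}|\le\gamma|s_k|+c(j^k,j^{k+1}). \tag{4}$$

Let $\mathcal A(R,t)$ be the interior, in $\mathcal J\times\mathcal J$, of the set of pairs $(j,j')$ that are accepted with step size $t$ for all $|s|\le R$. Define $\mathcal N(R,t)$ in the same way for rejected pairs.

**Assumption A6** *The following hold for every $R\ge0$.*

*(i) Let $P$ be a problem with $f\in C^\infty$ and $h=h_0$, and suppose that $d=d(j_P(x))\ne0$. Then $(j_P(x),j_P(x+td))\in\mathcal A(R,t)$ for arbitrarily small $t\in T$.*

*(ii) If $j$ has base point $x$, $d(j)\neq0$, and $t\in T$, then some jet $j'$ with base point $x+td(j)$ satisfies $(j,j')\in\mathcal N(R,t)$.*

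**Remark.** Consider the weight $\rho=\max\{\|\lambda\|,(s+\|\lambda\|)/2\}$ in the style of [19], where $s\ge0$ is the previous weight, and the test

$$f(x+td)+\rho\|h(x+td)\|\le f(x)+\rho\|h(x)\|+\tfrac{t}{10}D,\qquad D=\nabla f(x)^Td-\rho\|h(x)\|. \tag{5}$$

Condition (4) holds because $\rho\le s/2+\|\lambda\|$. By (3), $D\le-d^TBd<0$. So (5) holds strictly for small $t$, uniformly in $s\in[0,R]$, which gives A6(i). A large value of $f$ at the trial point gives A6(ii). The same reasoning covers a weight equal to the largest multiplier norm of the last $M$ iterations, and nonmonotone tests with a window of length $M$. For these, take as $|s|$ the maximum over $i$ of $2^{-i}$ times the norm of the data stored $i$ iterations ago.

### 4.2 Construction of the cycle

The first lemma shows that the direction can be prescribed by changing the jet.

**Lemma 4.1** *Suppose that Assumption A4 holds. There is a continuous map $\Xi:\mathcal J\times\mathbb R^n\to\mathcal J$ that preserves the base point and satisfies $\Xi(j,d(j))=j$ and $d(\Xi(j,d'))=d'$.*

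*Proof:* In $j$, replace $h$ by $-J_hd'$ and $\nabla f$ by $\nabla f-B(j)(d'-d(j))$. If $p\ge2$, also change $\nabla^2f$ so that $\nabla^2_{xx}L(x,\lambda_{LS})$ keeps its value. Then $B$ is unchanged, and $(d',\lambda(j))$ solves (3). □

For integers $R,R'$ and jets $j,j'$ with base points $x,x'$, call the transition $(R,j)\to(R',j')$ *admissible* with step size $t\in T$ if

$$x'=x+td(j),\qquad (j,j')\in\mathcal A(R,t),\qquad R'>\gamma R+c(j,j'). \tag{6}$$

The last two conditions are open in $(j,j')$.

**Lemma 4.2** *Suppose that Assumptions A4, A5, and A6 hold, and let $\bar R\ge0$ be an integer. There are $N\ge2$ and admissible transitions $(R_k,j_k)\to(R_{k+1},j_{k+1})$, with indices modulo $N$, step sizes $t_k$, and base points $x_k$, such that:*

*(i) $R_k\ge\bar R$, and the constraint value in $j_k$ is nonzero, for all $k$;*

*(ii) the points $x_k$ and the points $x_k+td(j_k)$, for $t\in T$ with $t>t_k$, are all distinct.*

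*Proof:* We apply Lemma 2.2 with the auxiliary set

$$\Omega=\{(u,v):\|u\|\le1,\ \|v\|\le r\},\qquad r>\kappa^2(1+\kappa),$$

and with $b^\pm=(0,\dots,0,\pm1)$. At a boundary point of $\Omega$, a test problem has $\nabla f=x-b$, and (3) gives

$$d_u=-u,\qquad d_v=-B_{vv}^{-1}(v-b_v-B_{vu}u).$$

If $\|u\|=1$, then $u^Td_u<0$. If $\|v\|=r$, then $v^Td_v\le-r^2/\kappa+\kappa r(1+\kappa)<0$. Hence, on a test problem, all sufficiently short steps along $d$ from a point of $\Omega$ end in the interior of $\Omega$.

Let $S$ be the set of integers not smaller than $\bar R$, and let $W=S\times\mathcal J_0$. Write $w\Rightarrow w'$ if a nonempty chain of admissible transitions, with integers in $S$, goes from $w$ to $w'$. Its intermediate jets may be any elements of $\mathcal J$.

To verify (b), let $c_P$ be the maximum of $c$ over pairs of jets of $P$ with base points in $\Omega$. By A6(i), from the given state we can make any number of admissible transitions on $P$, inside $\Omega$ and with total length at most $\delta$. Update the integer by $R'=\max\{\bar R,\lfloor\gamma R+c_P\rfloor+1\}$. After finitely many transitions it is at most $\max\{\bar R,(c_P+1)/(1-\gamma)\}+1$. The states on $P$ that satisfy this bound form a compact set $W_P$.

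To verify (a), let $w=(R,j_P(x))$. Make two admissible transitions on $P$, of lengths less than $\delta/3$, with step sizes $t'$ and $t''$, through interior points $y_1$ and $y_2$ of $\Omega$. For a jet $j$ near $j_P(x)$, with base point $\hat x$, and for a point $y$ near $y_2$, set

$$\hat y=\hat x+t'd(j),\qquad \hat j=\Xi\bigl(j_P(\hat y),(y-\hat y)/t''\bigr).$$

The transitions from $j$ to $\hat j$ and from $\hat j$ to $j_P(y)$ satisfy the equation in (6). They depend continuously on $(j,y)$ and reduce to the original ones at $(j_P(x),y_2)$. So they are admissible, with the same integers, on a product of neighborhoods of $j_P(x)$ and $y_2$. Fixing a free point $y$ close enough to $y_2$ gives (a).

Lemma 2.2 now provides a closed chain of admissible transitions. Repeating it if necessary, we may assume that its length is $N\ge2$. Move its base points independently to nearby points $x_0,\dots,x_{N-1}$. Then apply $\Xi$ to the $k$th jet so that its direction becomes $(x_{k+1}-x_k)/t_k$. The chain remains admissible.

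The points in (ii) are now the $x_k$ and the points $(1-\tau)x_k+\tau x_{k+1}$ with $\tau=t/t_k\ge2$. They are distinct as linear functions of $(x_0,\dots,x_{N-1})$, because the negative coefficient determines $k$ and $\tau$. The constraint value in $j_k$ is $-J_h(x_{k+1}-x_k)/t_k$, with $J_h$ read from $j_k$, which is a nonzero linear function. So (i) and (ii) hold outside a finite union of proper subspaces. □

To build a problem from these jets, we use the disc theorem ([17]; [11, Chapter 8]). It states that two orientation-preserving smooth embeddings of a closed $n$-ball into a connected open subset of $\mathbb R^n$ differ by a diffeomorphism with compact support in that subset.

**Lemma 4.3** *Let finitely many jets in $\mathcal J$ be given, with distinct base points and nonzero constraint values. Then they are jets of a problem of the form*

$$h=h_0\circ\varphi,\qquad f=\tfrac12\|\varphi\|^2+\psi,$$

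*where $\varphi$ is a $C^\infty$ diffeomorphism of $\mathbb R^n$ equal to the identity outside a compact set, and $\psi\in C^\infty$ has compact support disjoint from the feasible set.*

*Proof:* Let $H_i$ be the Taylor polynomial given by the constraint data at the base point $a_i$. Since $m<n$, we can choose affine maps $G_i:\mathbb R^n\to\mathbb R^{n-m}$ such that $\varphi_i=(H_i,G_i)$ has positive Jacobian determinant at $a_i$ and the points $\varphi_i(a_i)$ are distinct. On small disjoint closed balls around the $a_i$, the maps $\varphi_i$ are embeddings with disjoint images.

Apply the disc theorem to one ball at a time, in the complement of the images already placed. That complement is connected because $n\ge2$. This gives a diffeomorphism $\varphi$ that agrees with $\varphi_i$ near each $a_i$. As the $a_i$ are infeasible, the data of $f$ can be matched by a function $\psi$ supported near them. □

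**Theorem 4.1** *Suppose that Assumptions A4, A5, and A6 hold, and let $\bar R\ge0$. There is a $C^\infty$ problem on $\mathbb R^n$ with the following properties.*

*(i) Outside a compact set, $h$ is linear and $f$ is a strongly convex quadratic. The smallest singular value of $J_h$ is bounded away from zero on $\mathbb R^n$.*

*(ii) There is exactly one KKT point. It is nondegenerate and is the global solution.*

*(iii) For some $x^0$ and every $s_0$ with $|s_0|\le\bar R$, Algorithm 4.1 generates a periodic sequence of infeasible points.*

*If $p=1$, the problem can be chosen so that the iterates approach this cycle from every starting point near $x^0$. The same then holds, with a slightly displaced cycle, for every sufficiently small $C^2$ perturbation of the problem.*

*Proof:* We may take $\bar R$ to be an integer. Consider the chain of Lemma 4.2. At each point $x_k+td(j_k)$ with $t>t_k$, use A6(ii) to choose a jet $j'$ with $(j_k,j')\in\mathcal N(R_k,t)$. Since this set is open, $j'$ can be taken with a nonzero constraint value.

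Lemma 4.3, applied to these jets and to the $j_k$, gives a problem that satisfies (i). In the variables $y=\varphi(x)$, and near the feasible set, it consists of minimizing $\frac12\|y\|^2$ subject to $h_0(y)=0$. This gives (ii).

Start at $x^0=x_0$. Suppose that the algorithm is at $x_k$ with a memory of size at most $R_k$. It rejects every $t>t_k$ and accepts $t_k$. So it moves to $x_{k+1}$, and by (4) and (6) its new memory has size less than $R_{k+1}$. Induction gives (iii).

Let now $p=1$. The algorithm does not read second derivatives, and Lemma 4.3 holds for jets of any order. We may therefore prescribe the second derivatives at $x_0$. Let $(d,\lambda)$ solve (3) at $x_0$. Since $d\ne0$, there are symmetric matrices $\nabla^2h_i(x_0)$ with

$$\nabla^2h_i(x_0)\,d=(1/t_0-1)\nabla h_i(x_0),\qquad i=1,\dots,m.$$

Then choose $\nabla^2f(x_0)$ so that $\nabla^2_{xx}L(x_0,\lambda)=B/t_0$. Differentiating (3) with respect to $x$ at $x_0$, we obtain

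$$B\,Dd+J_h^T\,D\lambda=-B/t_0,\qquad J_h\,Dd=-J_h/t_0 .$$

The unique solution is $Dd=-I/t_0$ and $D\lambda=0$. Thus the map $x\mapsto x+t_0d(j_P(x))$ has derivative zero at $x_0$. So does the composition of the $N$ maps $x\mapsto x+t_kd(j_P(x))$ around the cycle.

This composition contracts a small closed ball around $x_0$ into its interior. If the ball is small enough, the finitely many open conditions used in the induction hold for all its points. Hence the algorithm uses the step sizes $t_k$ from each of them, and its iterates approach the cycle. A small $C^2$ perturbation of $(f,h)$ is a small $C^1$ perturbation of these maps, so it preserves the contraction and the open conditions. □

## 5 A sufficient amount of memory

Some memory must be permanent, but it need not be the penalty parameter. We show this in the framework of [3]. Let $\Omega$ and $\Lambda\subset\mathbb R^m$ be compact, with $0\in\Lambda$. Let $C_L$ and $C_h$ be bounds for $|L|$ on $\Omega\times\Lambda$ and for $\|h\|$ on $\Omega$. With $\Phi(x,\lambda,\theta)=\theta L(x,\lambda)+(1-\theta)\|h(x)\|$, the descent conditions of [3] on $x^k\in\Omega$ and $\lambda^k\in\Lambda$ are

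$$\Phi(x^{k+1},\lambda^{k+1},\theta_{k+1})\le\Phi(x^k,\lambda^k,\theta_{k+1})-\alpha_\Phi\|h(x^k)\| \tag{7}$$

and

$$L(x^{k+1},\lambda^{k+1})\le L(x^k,\lambda^k)-\alpha_L\|x^{k+1}-x^k\|^2+\tilde\alpha\|h(x^k)\|. \tag{8}$$

We take $\alpha_\Phi\in(0,1)$ and $\alpha_L,\tilde\alpha>0$. In [3] the sequence $\{\theta_k\}$ is non-increasing, and nonmonotone strategies such as [8, 15] limit its increases. The next result shows that increases need no restriction. What matters is how often $\theta_k$ drops abruptly. The proof of (i) refines the telescoping sum of [3, Lemma 2.1].

**Theorem 5.1** *Let $\theta_k\in[\bar\theta,1)$ for all $k$, with $\bar\theta>0$.*

*(i) Let $q\in(1-\alpha_\Phi,1]$, and suppose that $\theta_{k+1}<q\theta_k$ for at most $N$ indices. Then every sequence satisfying (7) and (8) has*

$$\sum_k\|h(x^k)\|\le\bar h:=\frac{2C_L+(N+1)C_h/\bar\theta}{1-(1-\alpha_\Phi)/q},\qquad \sum_k\|x^{k+1}-x^k\|^2\le\frac{2C_L+\tilde\alpha\bar h}{\alpha_L}.$$

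*(ii) If $\liminf_k\theta_{k+1}/\theta_k<1-\alpha_\Phi$ and $\tilde\alpha\ge1/\bar\theta$, then there are a linear problem and a sequence satisfying (7) and (8) for which $h(x^k)$ does not tend to zero.*

*Proof:* Put $\rho_k=1/\theta_k$ and $V_k=L(x^k,\lambda^k)+(\rho_k-1)\|h(x^k)\|$. After division by $\theta_{k+1}$, condition (7) becomes

$$V_{k+1}\le V_k-\bigl(\rho_k-(1-\alpha_\Phi)\rho_{k+1}\bigr)\|h(x^k)\|. \tag{9}$$

Let $a=1-(1-\alpha_\Phi)/q\in(0,1)$. The coefficient in (9) is at least $a$ if $\theta_{k+1}\ge q\theta_k$, and at least $a-1/\bar\theta$ otherwise. Also, $V_0\le C_L+C_h/\bar\theta$ and $V_k\ge-C_L$. Summing (9) gives the first bound in (i), and summing (8) gives the second.

For (ii), choose positive, pairwise non-consecutive indices $k_i$ such that $\rho_{k_i}\to\rho'$ and $\rho_{k_i+1}\to\rho''$, with $\rho'<(1-\alpha_\Phi)\rho''$. Fix $\beta$ with

$$\rho'-1<\beta<(1-\alpha_\Phi)\rho''-1 ,$$

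and let $\xi=\min\{1,\beta/\alpha_L,1/\alpha_L\}$. Take $f(x)=-\beta x_1$, $h(x)=x_1$, $\Omega=[-1,1]^2$, and $\lambda^k=0$. Set $x^k=(\xi,0)$ if $k=k_i$ with $i$ large, and $x^k=0$ otherwise.

For the step that leaves the origin, (7) and (8) reduce to $\rho_{k_i}-1\le\beta$ and $\alpha_L\xi\le\beta$. For the step that returns, they reduce to $\beta\le(1-\alpha_\Phi)\rho_{k_i+1}-1$ and $\beta+\alpha_L\xi\le\tilde\alpha$. All four inequalities hold, the last because $\beta+1<1/\bar\theta$. The remaining steps satisfy (7) and (8) trivially. □

A single counter is enough to keep the number of abrupt drops finite. We need the following property of the procedure that computes the iterates.

**Assumption A7** *There is $\theta_*>0$ such that, given $x^k$, $\lambda^k$, and any tentative value $\hat\theta\in(0,1)$, the procedure returns $x^{k+1}$, $\lambda^{k+1}$, and $\theta_{k+1}$ that satisfy (7), (8), and $\min\{\hat\theta,\theta_*\}\le\theta_{k+1}\le\hat\theta$.*

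As long as its restoration phase succeeds, the two-phase IR iteration of [3] has this property when $\hat\theta$ is given in place of $\theta_k$; see [3, Lemmas 4.5–4.8]. The number $\theta_*$ depends on the problem and is not known to the algorithm.

**Algorithm 5.1.** Let $x^0\in\Omega$, $\lambda^0\in\Lambda$, $\theta_0\in(0,1)$, and $q\in(1-\alpha_\Phi,1]$ be given. Set $\nu\leftarrow0$ and $k\leftarrow0$.

**Step 1.** Set $\Theta_k=2^{-\nu}\theta_0$ and choose any $\hat\theta\in[\min\{\theta_k,\Theta_k\},\Theta_k]$.

**Step 2.** Compute $x^{k+1}$, $\lambda^{k+1}$, and $\theta_{k+1}$ as in Assumption A7.

**Step 3.** If $\theta_{k+1}<q\min\{\theta_k,\Theta_k\}$, set $\nu\leftarrow\nu+1$. Set $k\leftarrow k+1$ and go to Step 1.

With the choice $\hat\theta=\Theta_k$, the penalty parameter is recomputed at every iteration, and $\nu$ is the only permanent record of its history.

**Corollary 5.1** *Suppose that Assumption A7 holds. In Algorithm 5.1, $\nu$ never exceeds $N_*=\max\{0,\lceil\log_2(\theta_0/\theta_*)\rceil\}$. The number of iterations with $\|h(x^k)\|>\varepsilon_{\rm feas}$ or $\|x^{k+1}-x^k\|>\varepsilon_{\rm opt}$ is $O(\varepsilon_{\rm feas}^{-1}+\varepsilon_{\rm opt}^{-2})$.*

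*Proof:* If $\nu$ increases at iteration $k$, then $\theta_{k+1}<\hat\theta$, and A7 gives $\theta_*<\hat\theta\le\Theta_k$. Hence $\nu\le N_*$, and $\Theta_k\ge\bar\theta:=\min\{\theta_0,\theta_*/2\}$ for all $k$. By induction, $\theta_k\ge\bar\theta$.

If $\theta_{k+1}<q\theta_k$, then either $\nu$ increases at iteration $k$, or $\theta_k>\Theta_k$. In the second case $k\ge1$ and $\nu$ increased at iteration $k-1$, because $\theta_k\le\Theta_{k-1}$. So Theorem 5.1(i) applies with $N=2N_*$, and its two sums bound the number of iterations. □

## 6 Final remarks

We have shown that a stable rule that admits short steps cannot exclude cycles in equality constrained optimization if its memory fades. The permanent records kept by penalty, filter, and funnel methods thus answer a real obstruction. Higher derivatives and additional trial points do not remove it, and it is absent when there are only regular inequality constraints. On the other hand, in the framework of [3] the record can be reduced to one integer, whose final value is logarithmic in the required penalty.

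The results have limits. The problem on which a method fails depends on the method, and the compactness argument gives no bound on its derivatives or on the length of the cycle. Some dependence is unavoidable, since a fixed, sufficiently large penalty works on a class of uniformly regular problems with known constants. Theorem 4.1 does not cover quasi-Newton matrices that depend on earlier iterates. Theorem 5.1 leaves open the case $\liminf\theta_{k+1}/\theta_k=1-\alpha_\Phi$. Finally, a cycle permitted by a randomized rule need not be followed forever with positive probability. Whether randomization can replace memory for almost sure convergence remains an open question.
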